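# AMARANTH: Amortized Metropolis Adjustment for Accelerated Sampling from Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

An average $U$ of $n$ smooth convex functions with condition number $\kappa$ can be minimized with $\tilde O(n+\kappa)$ component gradients by variance reduction, and with $\tilde O(n+\sqrt{n\kappa})$ once momentum is added. High-accuracy sampling from $e^{-U}$ has lagged behind both rates: the best variance-reduced bound in dimension $d$ is $\tilde O(n+\kappa\sqrt{nd})$. We obtain sampling counterparts of both. Our starting point is the amortized Metropolis-Hastings (M-H) correction of AMAGOLD, which tests a long stochastic-gradient trajectory only once. We show that one test can cover a whole relaxation time, which gives a sampler using $\tilde O(n+\kappa d)$ queries from a cold start. We then use this sampler to draw random control variates for a second algorithm, AMARANTH, which needs $\tilde O(n+\sqrt{n\kappa d})$ queries from a warm start. Both bounds are polylogarithmic in the accuracy, and neither requires bounds on third derivatives.

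## 1 Introduction

The energy of a Bayesian posterior is a sum with one term per data point. On a large dataset, the cost of Markov chain Monte Carlo (MCMC) is therefore measured by the number of individual terms it evaluates. The basic model is a target $\pi\propto e^{-U}$ on $\mathbb R^d$, where $U=\frac1n\sum_i f_i$ is $\mu$-strongly convex and each $f_i$ is convex and $L$-smooth. Write $\kappa=L/\mu$.

For optimization this model is well understood. Variance reduction finds the mode with $\tilde O(n+\kappa)$ queries (Johnson and Zhang, 2013). Acceleration improves this to $\tilde O(n+\sqrt{n\kappa})$ (Lin et al., 2015; Allen-Zhu, 2017), which is optimal (Woodworth and Srebro, 2016).

For high-accuracy sampling, the two improvements have only been available separately (Table 1). Variance-reduced samplers pay $\kappa\sqrt n$, and accelerated samplers pay $n\sqrt\kappa$. It has remained open whether one sampler can pay $\sqrt{n\kappa}$ without a worse dependence on $d$. The obstacle is that acceleration requires momentum to persist for a long time, while gradient noise and M-H rejections both erase it.

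| Method | Component queries, up to logarithms | Start |
|---|---|---|
| Lee et al. (2021) | $n+\kappa\sqrt{nd}+\kappa d$ | cold |
| Chen et al. (2026a) | $n+\kappa\sqrt{nd}$ | cold |
| Chen et al. (2026b), full batch | $n\kappa^{2/3}d^{1/3}$ | cold |
| Chen et al. (2026c), full batch | $n\kappa^{1/2}d^{1/4}$ | warm |
| **Theorem 1** | $n+\kappa d$ | cold |
| **Theorem 3** | $n+\sqrt{n\kappa d}$ | warm |
| **Corollary 1** | $n\sqrt d+d\sqrt{n\kappa}$ | cold |

*Table 1: High-accuracy samplers for finite sums.*

In this paper we answer the question affirmatively. We build on AMAGOLD (Zhang, Cooper and De Sa, 2020), which runs second-order dynamics on minibatches and consults the full dataset in a single M-H test at the end of each trajectory. Our algorithm is AMARANTH (*Amortized Metropolis Adjustment, Reflected ANchors and Thinned Half-turns*). Its main new ingredient is to take control variates at a *random sample* from a localized copy of the target. Convexity then keeps the gradient noise out of the directions in which the chain moves slowly. Amortized adjustment makes each such sample cost only $\tilde O(n)$ queries. Our contributions are:

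- We give a cold-start sampler with cost $\tilde O(n+\kappa d)$ and polylogarithmically many M-H tests. Its cost is nearly linear in $n$ once $n\ge\kappa d$, where earlier bounds need $n\ge\kappa^2d$.
- We prove a directional bound on the noise of randomly placed control variates.
- We prove that AMARANTH costs $\tilde O(n+\sqrt{n\kappa d})$ from a warm start. This replaces $\kappa$ by $\sqrt\kappa$ in the best variance-reduced bound, with the same dependence on $n$ and $d$.

## 2 Related Work

Control variates have long been used in stochastic gradient MCMC (Dubey et al., 2016; Chatterji et al., 2018). These methods are unadjusted, so their cost is polynomial in the inverse accuracy. Lee et al. (2021) gave a high-accuracy bound through the proximal sampler, and Chen et al. (2026a) improved it for $n<d$ (their analysis, unlike ours, allows non-convex summands). Full-batch samplers with a very small dependence on $d$ are also known; OpenAI (2026) obtains $d^{o(1)}$ queries at constant accuracy for $\kappa\le2$. Our interest is in large $n$ and $\kappa$.

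Neal (2011) discusses Hamiltonian trajectories computed from subsets of the data. Zhang et al. (2020) formulate the trajectory-level test for general skew-reversible stochastic proposals. Their spectral gap bound is relative to a full-batch chain, and it decays exponentially in the product of trajectory duration and gradient variance. We use their test with a different convergence argument. Comparing adjusted and unadjusted chains until the first rejection follows Bou-Rabee and Oberdörster (2024), and warming up with an unadjusted chain follows Altschuler and Chewi (2024).

The outer loop of AMARANTH, which alternates a reflection with a harmonic half-turn, comes from the proximal bouncy particle sampler of Chen et al. (2026c). This is the closest work to Theorem 3. Subsampled velocity jumps are due to Bouchard-Côté et al. (2018) and Bierkens et al. (2019), and partial reflections to Monmarché et al. (2023).

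Our proofs adapt two hypocoercivity arguments. The $L^2$ argument based on Bochner's identity goes back to Cao et al. (2023) and Lu and Wang (2022). Pairing the velocity with an optimal transport displacement is due to Lu (2026). Monmarché and Wang (2026) and Mitra et al. (2026) prove accelerated entropy decay for exact randomized Hamiltonian Monte Carlo. Lemma 2 is a stochastic-gradient version of those results.

## 3 Preliminaries

Let $f_1,\dots,f_n$ be $C^2$ functions with $0\preceq\nabla^2f_i\preceq LI$. Let $\mathbb E_i$ denote the average over $i$, and put $F=\mathbb E_if_i$. A *query* returns $f_i(x)$ and $\nabla f_i(x)$ for one $i$ and one $x$. We allow a known quadratic term,
$$U(x)=F(x)+\tfrac a2|x-y|^2,\qquad a\ge0,$$
and assume that $U$ is $\mu$-strongly convex with $\mu\ge a$ and $\mu>0$. The main problem is the case $a=0$. As before, $\kappa=L/\mu$ and $\pi\propto e^{-U}$.

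Let $x_*$ minimize $U$, and put $\bar U=U-U(x_*)$. We repeatedly use
$$\mathbb E_i|\nabla f_i(x)-\nabla f_i(x_*)|^2\le2L\bar U(x),\tag{1}$$
$$\mathbb E_\pi e^{\bar U/2}\le2^d.\tag{2}$$
Inequality (1) is co-coercivity averaged over $i$. Inequality (2) follows from $\bar U(x)/2\ge\bar U((x+x_*)/2)$ and a change of variables.

The Hamiltonian is $H(x,v)=\bar U(x)+|v|^2/2$, with Gibbs measure $\Pi=\pi\otimes\mathcal N(0,I)$. For $z=(x,v)$ we write $z^\perp=(x,-v)$. A law $\nu$ is *$M$-warm* if $\nu\le M\pi$. A *cold start* is a point $x_0$ with a known bound $\bar U(x_0)\le\Delta_0$. The notation $\tilde O$ hides polylogarithmic factors in $n,d,\kappa,M,\Delta_0$ and $1/\delta$. The letter $C$ denotes universal constants.

## 4 Amortizing One Test over a Relaxation Time

Fix a point $\hat x$ with $\bar U(\hat x)\le d$, and let $g_i(x)=\nabla f_i(x)-\nabla f_i(\hat x)$. By (1),
$$V(x):=\mathbb E_i|g_i(x)|^2\le4L(\bar U(x)+d).\tag{3}$$
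Choose $N\ge1$ and put $h=1/(N\sqrt\mu)$. From a point $x$, we build a proposal as follows. Draw $v\sim\mathcal N(0,I)$ and an exponential duration $\tau$ with mean $1/\sqrt\mu$. On $[0,\tau]$, follow the explicitly solvable flow
$$\dot x=v,\qquad \dot v=-\nabla F(\hat x)-a(x-y).$$
At the times of a Poisson process of rate $1/h$, draw a uniform index $i$ and apply the *kick* $v\leftarrow v-hg_i(x)$. The expected number of kicks is $N$.

Let $W_t=H(z_t)-H(z_0)$. With $D(x)=F(x)-\langle\nabla F(\hat x),x\rangle$,
$$W_\tau=D(x_\tau)-D(x_0)-\sum_{\text{kicks}}\tfrac h2\langle g_i,v^-+v^+\rangle .$$
The sum is the energy accumulator of AMAGOLD. Let $Q$ be the kernel that always moves to $x_\tau$. Let $G$ be the kernel that moves there with probability $\min(1,e^{-W_\tau})$ and otherwise stays. Three lemmas, proved in Appendix B, describe these kernels.

**Lemma 1.** *The kernel $G$ is reversible with respect to $\pi$. If $z_0\sim\Pi$, then for every $t\ge0$ and every function $\chi\ge0$,*
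$$\mathbb E[\chi(z_t)e^{-W_t}]=\mathbb E_\Pi\chi.\tag{4}$$

**Lemma 2.** *If $N\ge400\kappa$, then every law $\nu$ satisfies*
$$\mathrm{KL}(\nu Q\|\pi)\le0.9\,\mathrm{KL}(\nu\|\pi)+6\kappa d/N .$$

**Lemma 3.** *There is a universal constant $C_1$ with the following property. Let $\epsilon\in(0,1]$, $\ell\ge\log(C_1(n+\kappa d)/\epsilon)$ and $N\ge C_1(n+\kappa d)\ell^4/\epsilon^2$. If $z_0\sim\Pi$, then $\mathbb P(|W_\tau|>\epsilon)\le e^{-\ell}$.*

By Lemma 2, about $\kappa d$ kicks per trajectory give constant accuracy. By Lemma 3, such a trajectory usually passes a single test. The test removes the bias, so repeating a constant-accuracy procedure yields high accuracy.

> **Algorithm 1: Poisson kicks with amortized adjustment**
>
> 1. **given:** $U$, a cold start, and $N,J,k$ as in Appendix C
> 2. find $\hat x$ by Prox-SVRG and compute $\nabla F(\hat x)$
> 3. draw $x\sim\mathcal N(\hat x,(L+a)^{-1}I)$
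> 4. **warm up:** apply $Q$ to $x$ a total of $(k+1)J$ times
> 5. **remove the bias:** apply $G$ to $x$ a total of $kJ$ times
> 6. **return** $x$

**Theorem 1.** *For every $\delta\in(0,1/2)$, Algorithm 1 returns a sample within total variation distance $\delta$ of $\pi$ from a cold start. It makes $\tilde O(n+\kappa d)$ queries in expectation and performs $\tilde O(1)$ M-H tests.*

The theorem allows $\kappa<1$, which can occur when $a>0$. The next section uses this case.

## 5 AMARANTH

From now on $a=0$. For a parameter $\ell\ge1$, set
$$\eta=\min\Big\{\frac1\mu,\frac n{Ld}\Big\},\qquad\omega=\eta^{-1/2},\qquad R=6d+8\ell,\qquad B=4LR\sqrt\eta .$$
We attach to $x\sim\pi$ an *anchor* $y\sim\mathcal N(x,\eta I)$. Given $y$, the law of $x$ is $\pi_y\propto e^{-U_y}$, where $U_y(x)=U(x)+|x-y|^2/(2\eta)$. By Theorem 1, sampling from $\pi_y$ costs $\tilde O(n+\eta Ld)=\tilde O(n)$ queries.

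Let $t_\star$ be the first positive zero of $\sin(\omega t)$. Let $T$ be the smallest multiple of $t_\star$ that is at least $8/\sqrt\mu$. Then $T\le12/\sqrt\mu$.

> **Algorithm 2: AMARANTH**
>
> 1. **given:** $U$, an initial point $x$, and $\ell$
> 2. **loop**
> 3. $\quad$ with probability $1/2$, skip this iteration
> 4. $\quad$ draw $y\sim\mathcal N(x,\eta I)$ and a duration uniform on $[0,T]$
> 5. $\quad$ **until** the duration has elapsed:
> 6. $\qquad$ **snapshot:** draw $x'\sim\pi_y$ by Algorithm 1, started at $x$ with $\Delta_0=R$ and accuracy $e^{-\ell}$
> 7. $\qquad$ compute $\nabla F(x')$, put $g_i(x)=\nabla f_i(x)-\nabla f_i(x')$, and draw $v\sim\mathcal N(0,I)$
> 8. $\qquad$ **half-turn:** for time $t_\star$, or the remaining time if shorter, follow $\dot x=v$, $\dot v=-\omega^2(x-y)-\nabla F(x')$ with the jumps (5)
> 9. $\qquad$ **reflect the anchor:** $y\leftarrow2x-y$

A jump carries a mark $(i,\xi)$. Intensities are taken relative to the uniform law on $i$ and the standard Gaussian law on $\xi\in\mathbb R$. With $s=\langle v,g_i\rangle+B\xi$, the jump
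$$v\leftarrow v-\frac{2s}{|g_i|^2+B^2}\,g_i\tag{5}$$
occurs with intensity $\min\{s_+,B(1+\xi_+)\}$. We simulate it by thinning candidates of intensity $B(1+\xi_+)$. Candidates arrive at total rate at most $1.4B$, and each costs two queries.

The *ideal* algorithm uses exact snapshots and the uncapped intensity $s_+$. The map (5) is the first component of a reflection of $(v,\xi)$ in $\mathbb R^{d+1}$. As a result, the amortized M-H ratio of an entire half-turn equals one.

**Theorem 2.** *Given $y$ and $x'$, the ideal half-turn dynamics are skew-reversible with stationary law $\pi_y\otimes\mathcal N(0,I)$. Hence, if an iteration of the ideal algorithm starts from $x\sim\pi$, then at every fixed time:*

- *$x\sim\pi$ and $y\sim\mathcal N(x,\eta I)$;*
- *given $y$, the points $x$ and $x'$ are independent with law $\pi_y$;*
- *$v\sim\mathcal N(0,I)$ is independent of $(x,y,x')$.*

**Connection to previous methods.** Algorithm 1 is frictionless AMAGOLD with random step lengths and a control variate. Setting $B=0$ in the ideal jumps gives subsampled bouncy particle reflections. For large $B$, the jumps are small and approximate the force $-\mathbb E_ig_i$. The two-level design parallels Catalyst (Lin et al., 2015), with Algorithm 1 in the role of the inner solver.

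**Illustrating AMARANTH.** Suppose that no $f_i$ depends on the first coordinate. In that coordinate a half-turn sends $x$ to $2y-x$, and the reflection then restores the original value of $y-x$. So $m$ half-turns travel a distance of order $m\sqrt\eta$, while $m$ Gibbs updates of $(x,y)$ travel $\sqrt{m\eta}$. The analysis must show that this behavior survives when slow directions are only approximately flat and vary from point to point.

### 5.1 Convergence Rate Analysis

Let $\mathcal L\phi=\Delta\phi-\langle\nabla U,\nabla\phi\rangle$, and let $\|\cdot\|$ denote the $L^2$ norm. The following lemma measures the gradient noise in the direction of an arbitrary gradient field. We write $\bar U_y=U_y-\min U_y$.

**Lemma 4.** *Let $(x,y,x')$ be distributed as in Theorem 2, and let $E$ be the event that $\bar U_y(x)\le R$ and $\bar U_y(x')\le R$. For every $\phi\in C_c^\infty$,*
$$\mathbb E\big[1_E\,\mathbb E_i\langle\nabla\phi(x),\nabla f_i(x)-\nabla f_i(x')\rangle^2\big]\le24\,\eta LR\,\|\mathcal L\phi\|^2 .$$

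A bound that used only the size of the noise would have $1/\mu$ in place of $\eta$. This gain is what permits acceleration.

**Theorem 3.** *Let the initial law be $M$-warm, let $\delta\in(0,1/2)$, and take $\ell=C\log(2\kappa dM/\delta)$. After $C\log(2M/\delta)$ iterations, the law of AMARANTH is within total variation distance $\delta$ of $\pi$. The expected number of queries is*
$$\tilde O\big(n+\sqrt{n\kappa d}\big).$$

We note two consequences. First, for $n\ge d$ this bound is at least as small as every earlier entry of Table 1. Second, when $\kappa=n$ it equals $n\sqrt d$, while every earlier entry grows at least as fast as $n^{3/2}$.

### 5.2 AMARANTH without a Warm Start

Gaussian cooling (Cousins and Vempala, 2018) supplies warm starts at the price of a factor $\sqrt d$.

**Corollary 1.** *From a cold start, one can sample within total variation distance $\delta$ of $\pi$ using $\tilde O(\min\{n+\kappa d,\ n\sqrt d+d\sqrt{n\kappa}\})$ queries in expectation.*

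## 6 Conclusion

Variance reduction and square-root acceleration can be combined in high-accuracy sampling. One amortized M-H test per relaxation time gives the rate $n+\kappa d$, and using that sampler to place control variates gives $n+\sqrt{n\kappa d}$. We do not claim that the dependence on $d$ is optimal, and we have not optimized the constants or logarithms. It remains open whether Theorem 3 holds from a cold start without the extra factor $\sqrt d$.

# Appendix

## A Background

We use the following known results.

**(A1) Strong log-concavity** (Bakry et al., 2014). An $\alpha$-strongly log-concave law $\nu$ satisfies $\mathrm{Var}_\nu f\le\alpha^{-1}\mathbb E_\nu|\nabla f|^2$, and so does its conditioning on a convex set. The squared 2-Wasserstein distance from any $\nu'$ to $\nu$ is at most $2\,\mathrm{KL}(\nu'\|\nu)/\alpha$. The mean squared distance to the mode of $\nu$ is at most $d/\alpha$.

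**(A2) Entropy inequality.** $\mathbb E_{\nu'}f\le\mathrm{KL}(\nu'\|\nu)+\log\mathbb E_\nu e^f$.

**(A3) Brenier–McCann** (Villani, 2003, Theorems 2.12 and 4.8). For densities $\nu,\pi$ with finite second moments, the optimal transport from $\nu$ to $\pi$ is $\nabla\Psi$ for a convex $\Psi$. Its Alexandrov Hessian $A$ satisfies $\nu(x)=\pi(\nabla\Psi(x))\det A(x)$ for $\nu$-almost every $x$.

**(A4) Bochner's identity** (Cordero-Erausquin et al., 2004). For $\phi\in C_c^\infty$, put $\Gamma=|\nabla^2\phi|_F^2+\nabla\phi^\top\nabla^2U\,\nabla\phi$. Then $\mathbb E_\pi\Gamma=\|\mathcal L\phi\|^2$. In particular $\mu\|\nabla\phi\|^2\le\|\mathcal L\phi\|^2$. The functions $\mathcal L\phi$ are dense among the mean-zero functions in $L^2(\pi)$.

**(A5) Freedman's inequality** (van de Geer, 1995). Consider a martingale started at $0$, with jumps of absolute size at most $b$ and predictable quadratic variation at most $\sigma^2$. Its absolute value ever reaches $r$ with probability at most $2\exp(-r^2/(2\sigma^2+2br))$.

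**(A6) Prox-SVRG** (Xiao and Zhang, 2014). From a cold start, $O((n+\kappa)\log(2+\Delta_0/\epsilon))$ queries produce $\hat x$ with $\mathbb E\bar U(\hat x)\le\epsilon$.

## B Proofs of the Lemmas in Section 4

### B.1 Proof of Lemma 1

Let $\zeta$ record the duration, the kick times and the indices, and let $\Phi_\zeta$ be the resulting map on phase space. It is a composition of Hamiltonian flows and shears, so it preserves volume. The time-reversed schedule $\zeta^\dagger$ has the same law as $\zeta$, and $\Phi_{\zeta^\dagger}(\Phi_\zeta(z)^\perp)=z^\perp$.

Thus $(z,\zeta)\mapsto(\Phi_\zeta(z)^\perp,\zeta^\dagger)$ is an involution that preserves the product of Lebesgue measure and the law of $\zeta$. It exchanges the initial and final positions. At stationarity, accepted moves have density proportional to $\min\{e^{-H(z)},e^{-H(\Phi_\zeta(z))}\}$, which the involution leaves unchanged. This proves reversibility.

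Identity (4), which is Jarzynski's identity, is the substitution $z\mapsto\Phi_\zeta(z)$ in $\int\chi(\Phi_\zeta(z))e^{-H(\Phi_\zeta(z))}dz$. ∎

### B.2 Proof of Lemma 2

We may assume that $K_0=\mathrm{KL}(\nu\|\pi)$ is finite. Let $m$ be the law of $z_\tau$, whose position marginal is $\nu Q$. Put
$$K_x=\mathrm{KL}(\nu Q\|\pi),\qquad K_v=\mathbb E_{x\sim\nu Q}\,\mathrm{KL}\big(m(\cdot\mid x)\,\|\,\mathcal N(0,I)\big),$$
so that $\mathrm{KL}(m\|\Pi)=K_x+K_v$.

*Step 1: the total entropy barely grows.* Between kicks, $\dot H=\langle v,\mathbb E_ig_i\rangle$. A kick changes $H$ by
$$\Delta_i=-h\langle v,g_i\rangle+h^2|g_i|^2/2 .$$
Hence, by (3),
$$\tfrac d{dt}\mathbb EH(z_t)=\tfrac h2\,\mathbb EV(x_t)\le2hL\,(\mathbb EH(z_t)+d).$$
By (2) and (A2), any law $\nu'$ has $\mathbb E_{\nu'}\bar U\le2\,\mathrm{KL}(\nu'\|\pi)+2d$, so $\mathbb EH(z_0)$ is finite. Since $2hL\le\sqrt\mu/2$, Grönwall's inequality shows that $m$ has finite second moments. Averaging over $\tau$ gives $\mathbb EW_\tau=\mathbb EV(x_\tau)/(2\mu N)<\infty$.

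For fixed $\zeta$, volume preservation shows that the law of $z_\tau$ has relative entropy $K_0+\mathbb E[W_\tau\mid\zeta]$ with respect to $\Pi$. Convexity of relative entropy and (3) now give
$$K_x+K_v\le K_0+\mathbb EW_\tau\le K_0+\frac{2\kappa}N(2K_x+3d).\tag{6}$$
The first inequality shows in particular that $K_x$ and $K_v$ are finite.

*Step 2: a test function linear in the velocity.* Let $\nabla\Psi$ transport $\nu Q$ to $\pi$ as in (A3), and put $w(x)=x-\nabla\Psi(x)$. With positive probability no kick occurs, so $\nu Q$ has full support and $\Psi$ is finite everywhere. We claim that
$$\sqrt\mu\,\mathbb E_m\langle w,v\rangle\le\mathbb E_m\big[v^\top(I-A)v-\langle w,\nabla U\rangle\big].\tag{7}$$

First replace $\Psi$ by any smooth convex function with bounded gradient and Hessian. The function $\langle w(x),v\rangle$ is linear in $v$, and the mean force is $-\nabla U$. So the generator maps it exactly to the integrand on the right of (7). It has mean zero at time $0$. Dynkin's formula at the exponential time $\tau$ then gives (7) with equality.

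For the actual $\Psi$, put $\Psi_r(x)=\inf_u\{\Psi(u)+r|x-u|\}$. This function is convex and $r$-Lipschitz. It agrees with $\Psi$ on any given compact set once $r$ is large, and $|\nabla\Psi_r|\le|\nabla\Psi|$ almost everywhere. Apply the equality to mollifications of $\Psi_r$, remove the mollification, and then let $r\to\infty$. In both limits the gradients and Hessians converge almost everywhere. The gradient terms converge by dominated convergence, because $\nabla\Psi\in L^2(\nu Q)$. Fatou's lemma applies to the nonnegative term $v^\top\nabla^2\Psi\,v$. This proves (7).

*Step 3: the velocity holds a fixed share of the entropy.* Apply (A2), given $x$, to the function $v^\top(I-A)v/2$. This gives
$$\mathbb E_m[v^\top(I-A)v]\le2K_v-\mathbb E\log\det A .$$
By (A3), $\mathbb E\log\det A=K_x+\mathbb E[U(\nabla\Psi)-U]$. By convexity, $-\langle w,\nabla U\rangle\le U(\nabla\Psi)-U$. So the right side of (7) is at most $2K_v-K_x$.

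By (A1), $\mathbb E|w|^2\le2K_x/\mu$ and $\mathbb E\big|\mathbb E[v\mid x]\big|^2\le2K_v$. So the left side of (7) is at least $-2\sqrt{K_xK_v}\ge-K_x/2-2K_v$.

Together these bounds give $K_x\le8K_v$, that is, $K_x\le\frac89(K_x+K_v)$. Substituting (6) and using $N\ge400\kappa$ yields $K_x\le0.9K_0+6\kappa d/N$. ∎

### B.3 Proof of Lemma 3

Put $S=n+\kappa d$ and $t_1=2\ell/\sqrt\mu$, so that $\mathbb P(\tau>t_1)=e^{-2\ell}$. Define
$$\mathcal G=\big\{(x,v):\ \bar U(x)\le2d+20\ell,\ \ \langle v,g_i(x)\rangle^2\le20\ell|g_i(x)|^2\text{ for all }i\big\}.$$
By (2) and the Gaussian tail bound, $\Pi(\mathcal G^c)\le3ne^{-10\ell}$. We have
$$W_t=\int_0^t\langle v,\mathbb E_ig_i\rangle\,du+\sum_{\text{kicks up to }t}\Delta_i .$$
Let $\widetilde W_t$ be the same expression with each contribution multiplied by $1_{\mathcal G}(z_{u-})$, where $u$ is the time of the contribution.

On $\mathcal G$, inequality (3) gives $h^2V\le92\kappa d\ell/N^2$. Since $|g_i|^2\le nV$, we get $h|g_i|\le5S\sqrt\ell/N\le1$, and therefore $|\Delta_i|\le5\sqrt\ell\,h|g_i|$. On $[0,t_1]$, the process $\widetilde W$ is thus the sum of:

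- a drift $\int\frac h2V1_{\mathcal G}\,du$, which is at most $C\ell^2S/N$;
- a martingale with jumps at most $25\ell S/N$ and predictable variation at most $C\ell^3S/N$.

For large $C_1$, (A5) gives $\mathbb P(\sup_{t\le t_1}|\widetilde W_t|\ge\epsilon/2)\le e^{-\ell}/3$.

Let $\tau_\epsilon=\inf\{t:|W_t|>\epsilon\}$. By (4), the law of $z_u$ restricted to $\{u<\tau_\epsilon\}$ is at most $e\,\Pi$. Compensating the jumps gives
$$\mathbb E\sup_{t\le\tau_\epsilon\wedge t_1}|W_t-\widetilde W_t|\le e\,t_1\,\mathbb E_\Pi\big[1_{\mathcal G^c}\big(2\,\mathbb E_i|\langle v,g_i\rangle|+hV/2\big)\big].$$
By (2) and (3), $\|V\|\le CLd$. By Cauchy–Schwarz, the right side is then at most
$$C\ell\big(\sqrt{\kappa d}+\kappa d/N\big)\sqrt n\,e^{-5\ell}\le C\ell Se^{-5\ell}.$$
By Markov's inequality and the lower bound on $\ell$, this supremum reaches $\epsilon/2$ with probability at most $e^{-\ell}/3$.

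If $\tau_\epsilon\le t_1$, one of the two suprema reaches $\epsilon/2$. Adding $\mathbb P(\tau>t_1)\le e^{-\ell}/3$ completes the proof. ∎

## C Proof of Theorem 1

We prove the error bound $4\delta$; rescaling $\delta$ gives the theorem. For a large constant $C$, set
$$\Lambda=C\big(d\log(2+\kappa)+1/\delta\big),\qquad J=\lceil10\log(200\Lambda)\rceil,\qquad k=\lceil\log_2(1/\delta)\rceil,$$
$$M=ke^{kJ}+1,\qquad\epsilon=\frac1{16J},\qquad\ell=\log\frac{C_1(n+\kappa d)M}{\epsilon\delta},\qquad N=\frac{C_1(n+\kappa d)\ell^4}{\epsilon^2}.$$
Then $\log(M/\delta)=O(\log^2\Lambda)$, which is at most $\Lambda$ for large $C$. The algorithm runs $\tilde O(1)$ trajectories, each with $N=\tilde O(n+\kappa d)$ expected kicks and at most one test. Together with (A6), this gives the stated cost.

By (A6) and Markov's inequality, $\bar U(\hat x)\le d$ with probability at least $1-\delta$. We condition on such an $\hat x$. Iterating Lemma 2 and applying Pinsker's inequality gives
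$$\mathrm{KL}(\nu\|\pi)\le\Lambda\quad\Longrightarrow\quad\mathrm{KL}(\nu Q^J\|\pi)\le0.01\ \text{ and }\ \mathrm{TV}(\nu Q^J,\pi)\le1/8.\tag{8}$$
By smoothness and strong convexity, the initial Gaussian has relative entropy at most $d+\frac d2\log(1+\kappa)\le\Lambda$. Let $\nu_j$ be the law after $(j+1)J$ steps of $Q$. By (8), $\mathrm{KL}(\nu_j\|\pi)\le0.01$ for all $j\ge0$.

*The warm-up produces a nearly warm law.* We split $\nu_j=\gamma_j+\beta_j$ into nonnegative measures, starting from $\gamma_0=0$. Let $b$ be the mass of $\beta_j$. If $b<\delta$, we propagate both parts by $Q^J$. Otherwise, since $\beta_j\le\nu_j$,
$$\mathrm{KL}(\beta_j/b\,\|\,\pi)\le\log\frac1b+\frac1b\int\log_+\frac{d\nu_j}{d\pi}\,d\nu_j\le\log\frac1b+\frac{0.01+1/e}b\le\frac2\delta\le\Lambda .$$
By (8), the measure $\min(\beta_jQ^J,b\pi)$ has mass at least $b/2$. We add it to $\gamma_jQ^J$ to form $\gamma_{j+1}$. After $k$ rounds, $\beta_k$ has mass at most $\delta$, and $\gamma_k\le\sum_{j<k}\pi Q^{jJ}$.

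By (4) and Lemma 3, $\pi Q$ is at most $e\pi$ plus a measure of mass $e^{-\ell}$. By induction, $\pi Q^r$ is at most $e^r\pi$ plus a measure of mass $e^{r-\ell}$. So $\nu_k$ is at most $(M-1)\pi$ plus a measure of mass $\delta+Me^{-\ell}\le2\delta$. Replacing the excess by a multiple of $\pi$ shows that $\nu_k$ is within $2\delta$ of an $M$-warm law.

*The adjusted chain converges geometrically.* Let $\nu$ be $(M/\delta)$-warm. By Lemma 1, so is every $\nu G^r$. By Lemma 3, each step of this chain rejects with probability at most $\epsilon+Me^{-\ell}/\delta\le2\epsilon$. Couple the $G$-chain and the $Q$-chain until the first rejection. Since $\mathrm{KL}(\nu\|\pi)\le\log(M/\delta)\le\Lambda$, statement (8) gives
$$\mathrm{TV}(\nu G^J,\pi)\le2J\epsilon+1/8=1/4 .$$

Now let $\nu$ be $M$-warm, and suppose $b=\mathrm{TV}(\nu,\pi)\ge\delta$. The Jordan decomposition gives $\nu-\pi=b(\nu_+-\nu_-)$, where both $\nu_\pm$ are $(M/\delta)$-warm laws. Hence $\mathrm{TV}(\nu G^J,\pi)\le b/2$. Since $G$ never increases the distance to $\pi$, that distance is at most $\delta$ after $kJ$ steps.

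The errors sum to $\delta+2\delta+\delta$. ∎

## D Proof of Theorem 2

Fix $y$, $x'$ and a time $t$. Let $H_y=\bar U_y+|v|^2/2$ and $\Pi_y\propto e^{-H_y}$. Let $\varphi$ be the standard Gaussian density, and let $\lambda(z)=\mathbb E_{i,\xi}\,s_+$ be the total jump rate. Since $\xi$ is symmetric,
$$\lambda(z)-\lambda(z^\perp)=\langle v,\mathbb E_ig_i\rangle.\tag{9}$$

A path with finitely many jumps is determined by $z_0$, the jump times $t_j$ and the marks $(i_j,\xi_j)$. When $z_0\sim\Pi_y$, its density is
$$\Pi_y(z_0)\exp\Big(-\int_0^t\lambda(z_u)\,du\Big)\prod_j\frac{(s_j)_+\,\varphi(\xi_j)}n .$$

At a jump, let $(v',\xi')$ be the reflection of $(v,\xi)$ in the hyperplane orthogonal to $(g_i,B)$. Then $v'$ is the velocity given by (5), and
$$|v'|^2+\xi'^2=|v|^2+\xi^2,\qquad\langle v',g_i\rangle+B\xi'=-s .$$
Define the reversed path to start at $z_t^\perp$ and use the marks $(i_j,-\xi_j')$ at the times $t-t_j$. It retraces the original path with negated velocities, and it has the same values $s_j$. Reversal is an involution. It preserves Lebesgue measure, because it is composed of Hamiltonian flows, position-dependent reflections, sign changes and the reflection of the jump times.

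We now compute the amortized ratio for skew-reversible proposals, as in Zhang et al. (2020). The logarithm of the reversed density divided by the forward density is
$$H_y(z_0)-H_y(z_t)+\int_0^t\big(\lambda(z_u)-\lambda(z_u^\perp)\big)du+\tfrac12\sum_j(\xi_j^2-\xi_j'^2).$$
Between jumps, $\dot H_y=\langle v,\mathbb E_ig_i\rangle$. At the $j$th jump, $H_y$ changes by $(\xi_j^2-\xi_j'^2)/2$. By (9), the logarithm is zero. This is skew-reversibility for paths with finitely many jumps.

It follows that the law of $z_u$, restricted to paths with finitely many jumps up to time $u$, is at most $\Pi_y$ for every $u$. The expected number of jumps before time $t$ or an earlier explosion is therefore at most $t\,\mathbb E_{\Pi_y}\lambda<\infty$. So there is almost surely no explosion, and $z_t\sim\Pi_y$.

Finally, $y\mapsto2x-y$ preserves $\mathcal N(x,\eta I)$, and each half-turn begins with a fresh snapshot and a fresh velocity. The remaining claims follow by induction over the half-turns. ∎

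## E Proof of Theorem 3

### E.1 Proof of Lemma 4

Fix $y$. Let $\nu$ be $\pi_y$ conditioned on the convex set $\mathcal C=\{\bar U_y\le R\}$. By (A1), its Poincaré constant is at most $\eta$. Let $x_y$ minimize $U_y$, and put $q_i=\nabla f_i-\nabla f_i(x_y)$ and $w=\nabla\phi$. By (1) applied to $U_y$, we have $\mathbb E_i|q_i|^2\le2LR$ on $\mathcal C$.

Let $x,x'\sim\nu$ be independent, and write
$$\langle w(x),q_i(x)-q_i(x')\rangle=\big[\langle w,q_i\rangle(x)-\langle w,q_i\rangle(x')\big]+\langle w(x')-w(x),q_i(x')\rangle .$$

The gradient of $\langle w,q_i\rangle$ is $\nabla^2f_i\,w+\nabla^2\phi\,q_i$. Since $0\preceq\nabla^2f_i\preceq LI$, we have $|\nabla^2f_i\,w|^2\le L\,w^\top\nabla^2f_i\,w$. So on $\mathcal C$, with $\Gamma$ as in (A4),
$$\mathbb E_i|\nabla\langle w,q_i\rangle|^2\le2L\,w^\top\nabla^2U\,w+4LR\,|\nabla^2\phi|_F^2\le4LR\,\Gamma .$$
By the Poincaré inequality, the bracketed term has mean square at most $8\eta LR\,\mathbb E_\nu\Gamma$, where the mean includes the average over $i$. The last term has mean square at most
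$$2LR\,\mathbb E|w(x')-w(x)|^2\le4\eta LR\,\mathbb E_\nu\Gamma .$$
Their sum therefore has mean square at most $24\eta LR\,\mathbb E_\nu\Gamma$.

Multiply by $\pi_y(\mathcal C)^2$, use $\pi_y(\mathcal C)\,\mathbb E_\nu\Gamma\le\mathbb E_{\pi_y}\Gamma$, and average over $y$. The lemma follows from (A4). ∎

### E.2 A Dirichlet Form Bound

Run one unskipped iteration of the ideal algorithm from $x_0\sim\pi$ for the whole time $T$. Let $K$ be the kernel that returns $x_t$ at a uniform time $t\in[0,T]$. By Theorem 2, it preserves $\pi$. Its Dirichlet form is
$$\mathcal E(f)=\|f\|^2-\langle f,Kf\rangle_\pi=\frac1{2T}\int_0^T\mathbb E\,(f(x_t)-f(x_0))^2\,dt .$$
We show that every bounded mean-zero $f$ satisfies
$$\|f\|^2\le2704\,\mathcal E(f)+288\,\kappa e^{-2\ell}\|f\|_\infty^2.\tag{10}$$

*The persistent momentum.* Let $\theta_t$ be $\omega$ times the time elapsed in the current half-turn. Put
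$$u=\omega(x-y),\qquad p=v\sin\theta_t-u\cos\theta_t .$$
At every fixed time, $u$ and $v$ are independent standard Gaussians, independent of $x$. The harmonic part of the flow leaves $p$ constant. At the end of a half-turn $p=u$. The reflection negates $u$ and resets $\theta_t$ to $0$, so it also leaves $p$ unchanged.

Fix $\phi\in C_c^\infty$, and let $w=\nabla\phi$ and $\psi_t=\langle w(x_t),p_t\rangle$. The jumps exert the mean force $-\mathbb E_i[c_ig_i]$, where
$$c_i=\frac{2\,\mathbb E_\xi(\langle v,g_i\rangle+B\xi)_+^2}{|g_i|^2+B^2}.$$
For Gaussian $v$, the variable $s$ is a centered Gaussian with variance $|g_i|^2+B^2$. Hence $\mathbb E_vc_i=1$. The Gaussian Poincaré inequality gives
$$\mathrm{Var}_v\,c_i\le\frac{16|g_i|^2\,\mathbb Es_+^2}{(|g_i|^2+B^2)^2}\le\frac{8|g_i|^2}{B^2}.$$

Since $\nabla F(x')+\mathbb E_ig_i=\nabla U(x)$, the drift of $\psi_t$ is $\sin\theta_t\,\mathcal L\phi+r_1+r_2$, where
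$$r_1=p^\top\nabla^2\phi\,v-\sin\theta_t\,\Delta\phi,\qquad r_2=-\sin\theta_t\,\mathbb E_i\big[(c_i-1)\langle w,g_i\rangle\big].$$
Let $E$ be the event of Lemma 4 at time $t$. It does not depend on $v$, so both $r_1$ and $1_Er_2$ have conditional mean zero given $x_t$.

*The size of the remainders.* Computing Gaussian moments and using (A4) gives $\|r_1\|^2\le2\|\mathcal L\phi\|^2$.

On $E$, inequality (1) gives $\mathbb E_i|g_i|^2\le8LR$. Apply Cauchy–Schwarz in $i$, average over $v$, and use Lemma 4. This yields
$$\|1_Er_2\|^2\le\frac{64LR}{B^2}\cdot24\eta LR\,\|\mathcal L\phi\|^2=96\,\|\mathcal L\phi\|^2 .$$
Therefore $b_t=\sin\theta_t\,\mathcal L\phi+r_1+1_Er_2$ satisfies
$$\|b_t\|\le13\|\mathcal L\phi\|,\qquad\mathbb E[f(x_t)b_t]=\sin\theta_t\,\langle f,\mathcal L\phi\rangle_\pi.\tag{11}$$

To treat $E^c$, let $Z=\bar U_y(x)+\bar U_y(x')$. By (1) and (2), $\mathbb E_i|g_i|^2\le4LZ$ and $\mathbb Ee^{Z/2}\le4^d$. On $E^c$ we have $Z>R$, and so $Z\le2e^{Z/4}\le2e^{Z/2-R/4}$. It follows that $\mathbb E[1_{E^c}\mathbb E_i|g_i|^2]\le8Le^{-2\ell}$. Since $\mathbb E_v|c_i-1|\le2$, (A4) gives
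$$\mathbb E|1_{E^c}r_2|\le2\|w\|\sqrt{8L}\,e^{-\ell}\le6\sqrt\kappa\,e^{-\ell}\|\mathcal L\phi\|.\tag{12}$$

*Integrating the drift.* By stationarity, the total size of the jumps of $\psi$ on $[0,T]$ is integrable, so Dynkin's formula applies. Multiply it by $f(x_0)$ and use $\mathbb E[f(x_0)\psi_0]=0$:
$$\int_0^T\mathbb E\big[f(x_0)(b_t+1_{E^c}r_2)\big]\,dt=\mathbb E[f(x_0)\psi_T].$$
The right side has absolute value at most $\|f\|\|w\|\le\|f\|\|\mathcal L\phi\|/\sqrt\mu$.

In the term containing $b_t$, replace $f(x_0)$ by $f(x_t)$ and bound the difference by Cauchy–Schwarz. The average of $\sin\theta_t$ over $[0,T]$ exceeds $5/8$, and $T\sqrt\mu\ge8$. Dividing by $T$ and using (11) and (12), we obtain
$$\tfrac58|\langle f,\mathcal L\phi\rangle_\pi|\le\|\mathcal L\phi\|\Big(\tfrac18\|f\|+13\sqrt{2\mathcal E(f)}+6\sqrt\kappa\,e^{-\ell}\|f\|_\infty\Big).$$
By (A4), we may let $\mathcal L\phi\to f$ in $L^2(\pi)$. Rearranging and squaring gives (10).

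### E.3 Mixing, Implementation Error and Cost

*Mixing.* An ideal iteration has kernel $(I+K)/2$. Let $1+f_j$ be the density with respect to $\pi$ after $j$ iterations. Then $\|f_j\|_\infty\le M$ and $f_{j+1}=(f_j+K^*f_j)/2$. Since $K^*$ is a contraction,
$$\|f_{j+1}\|^2\le\|f_j\|^2-\tfrac12\mathcal E(f_j).$$
Combining this with (10) gives
$$\|f_j\|^2\le M^2e^{-j/5408}+288\kappa M^2e^{-2\ell}.$$
With the parameters of the theorem, the ideal output is within $\delta/2$ of $\pi$.

*Implementation error.* Couple the actual and ideal algorithms until they first differ. Every ideal iteration starts from an $M$-warm law, so we may bound each probability at stationarity and multiply by $M$. There are two sources of disagreement.

The first is a snapshot. By (2), the assumed bound $\bar U_y(x)\le R$ fails with probability at most $e^{-4\ell}$. When it holds, Theorem 1 applies with $a$ and the strong convexity constant both equal to $1/\eta$. The snapshot can then be coupled to an exact one with failure probability at most $e^{-\ell}$.

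The second is the cap on the jump intensity. Strong convexity gives $|x-x'|^2\le4\eta Z$. With $Z'=Z+|v|^2/2$, it follows that
$$|\langle v,g_i\rangle|\le L|v||x-x'|\le2L\sqrt\eta\,Z'.$$
The omitted intensity is at most $(|\langle v,g_i\rangle|-B)_+\le2L\sqrt\eta\,Z'1\{Z'>2R\}$. Since $\mathbb Ee^{Z'/2}\le8^d$, we have $\mathbb E[Z'1\{Z'>2R\}]\le2e^{-4\ell}$. So the expected number of omitted jumps per iteration is at most $4TL\sqrt\eta\,e^{-4\ell}\le48\kappa e^{-4\ell}$.

An iteration contains at most $T/t_\star=O(1/\sqrt{\eta\mu})=O(1+\sqrt{\kappa d/n})$ half-turns. A union bound with $\ell=C\log(2\kappa dM/\delta)$ makes the total probability of disagreement at most $\delta/2$.

*Cost.* A half-turn uses $\tilde O(n+\eta Ld)$ expected queries for its snapshot, whether or not the assumed bound on $\bar U_y(x)$ holds. It uses $n$ queries for $\nabla F(x')$, and $O(Bt_\star)=O(\eta LR)$ expected queries for jump candidates. Since $\eta Ld\le n$, each of these is $\tilde O(n)$. Multiplying by the number of half-turns and iterations gives $\tilde O(n+\sqrt{n\kappa d})$. ∎

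## F Proof of Corollary 1

The first bound is Theorem 1. For the second, use (A6) to find $\hat x$ with $|\hat x-x_*|^2\le d/L$, except with probability $\delta/2$. For $0\le\beta\le3L$, let
$$\pi^\beta=Z_\beta^{-1}\exp\big(-U-\tfrac\beta2|x-\hat x|^2\big).$$
The mode of $\pi^\beta$ is at least as close to $\hat x$ as $x_*$ is. Since $\mu+\beta\le4L$, (A1) gives $\mathbb E_{\pi^\beta}|x-\hat x|^2\le10d/(\mu+\beta)$. Hence
$$\frac{d^2}{d\beta^2}\log Z_\beta=\mathrm{Var}_{\pi^\beta}\big(\tfrac12|x-\hat x|^2\big)\le\frac{10d}{(\mu+\beta)^2}.$$

Let $0\le\beta'<\beta\le L$ with $\beta-\beta'\le(\mu+\beta')/\sqrt d$. Then
$$\mathbb E_{\pi^\beta}\frac{d\pi^\beta}{d\pi^{\beta'}}=\frac{Z_{2\beta-\beta'}Z_{\beta'}}{Z_\beta^2}\le e^{10}.$$
By Markov's inequality, for every $\delta'>0$ the law $\pi^\beta$ is within $\delta'$ of a law that is $(1+e^{10}/\delta')$-warm for $\pi^{\beta'}$.

Sample from $\pi^L$ by Theorem 1, at cost $\tilde O(n+d)$. Then lower $\beta$ to $0$ in $O(\sqrt d\log(1+\kappa))$ such stages. At each stage, apply Theorem 3 to the summands $f_i+\frac{\beta'}2|x-\hat x|^2$, whose condition number $(L+\beta')/(\mu+\beta')$ is at most $\kappa$. Total variation errors add over the stages. It therefore suffices to take $\delta'$, and the accuracy of each stage, equal to a small constant times $\delta$ divided by the number of stages. The total cost is $\tilde O\big(\sqrt d\,(n+\sqrt{n\kappa d})\big)$. ∎
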